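# On the exponent 1/3 of stochastic limited-memory BFGS methods for non-strongly convex optimization: Lower bounds and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic limited-memory BFGS (LBFGS) methods are meant to improve on stochastic gradient descent (SGD). Yet for smooth objectives that are convex but not strongly convex, the rate that Yousefian, Nedić, and Shanbhag proved for their iteratively regularized LBFGS scheme is $\mathcal O(K^{-1/3+\epsilon})$, while SGD attains $\mathcal O(K^{-1/2})$. We prove that this gap is a property of the method. (i) There is a least-squares problem with exact curvature pairs on which the error after $K$ iterations is $\Omega(K^{-1/3-\epsilon})$. This holds for every memory size, every averaging of the iterates, and all deterministic schedules with bounded regularization that satisfy a small-step condition and mild regularity conditions. (ii) When the curvature pairs are shifted by a large parameter $\tau$, the best attainable error has exact order $(\tau^2K)^{-1/3}+K^{-1/2}$. The rate of SGD is thus reached only when the LBFGS matrix is forced toward a multiple of the identity. (iii) For a constant shift and power-law stepsizes, the exponent $1/3$ cannot be improved even asymptotically, on fixed problems with at most two variables.

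## 1. Introduction

The subject of this paper is the stochastic convex program
$$\min_{x\in\mathbb R^n} f(x)\triangleq \mathsf E[F(x,\xi)],\tag{SO}$$
in which only sampled gradients are available. The basic method for it is stochastic approximation [14], or SGD:
$$x_{k+1}:=x_k-\gamma_k\nabla F(x_k,\xi_k).\tag{SA}$$
Let $L$ be the smoothness constant, $\nu^2$ the variance of a sampled gradient, and $D$ the initial distance to the solution set. With averaging, $K$ steps of (SA) give an expected error $\mathcal O(LD^2/K+\nu D/\sqrt K)$ [8], and the second term is optimal [12].

Stochastic quasi-Newton (SQN) methods take the form
$$x_{k+1}:=x_k-\gamma_kH_k\nabla F(x_k,\xi_k),\tag{SQN}$$
where $H_k$ is assembled from recent steps and gradient differences, usually by the LBFGS formula [9, 15]. Their classical rate theory assumes strong convexity [3, 11]. Yousefian, Nedić, and Shanbhag [17] removed that assumption with two vanishing regularizations. They add $\mu_k(x_k-x_0)$ to the gradient, and $\tau_k$ times the step to each gradient difference. The resulting rate is $\mathcal O(K^{-1/3+\epsilon})$.

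**Motivation:** This guarantee asks for about $\delta^{-3}$ samples to reach accuracy $\delta$, against $\delta^{-2}$ for SGD. The same exponent appears in the later SQN method of [5]. There is good reason to suspect the proofs. Similar arguments give $K^{-1/3}$ for the last iterate of SGD, with or without regularization [2, 6], but the last iterate of plain SGD is now known to attain $\mathcal O(\log K/\sqrt K)$ [10]. One may therefore expect that a better analysis, a better schedule, or averaging would close the gap. A related question, raised in [17, Remark 2], is how the size of the shift $\tau_k$ affects finite-time performance.

**Related research on lower bounds:** Deterministic LBFGS can fail on nonsmooth convex functions [1], while deterministic BFGS with a line search has global rates on smooth convex functions [4]. A badly chosen fixed preconditioner can worsen the risk of SGD by a condition-number factor [16]. We know of no published result in which stochastic LBFGS has a worse rate exponent than SGD.

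Three ingredients of our constructions have precedents. Using a new orthogonal direction at each step is standard in lower bounds [12]. Unequal weighting of samples underlies the counterexample to Adam in [13], although there the scaling depends on the current sample, whereas our $H_k$ is fixed before $\xi_k$ is drawn. Noise-induced motion along flat directions is familiar from diffusion limits [7].

**Contributions:** Let $\tau\ge0$ be a lower bound on the shifts $\tau_k$, and put $\beta\triangleq L/(L+\tau)$.

(i) **A lower bound for general schedules.** For all schedules satisfying Assumption 2 and all averages of the iterates, the worst-case error is at least
$$cK^{-\epsilon}\big(\beta^2L\nu^2D^4/K\big)^{1/3}$$
(Theorem 1). The schedules may depend on $K$, and the case $\tau_k\equiv0$ is included. The example is a quadratic with two distinct eigenvalues and additive noise, so neither nonsmooth Hessians nor noisy curvature estimates are responsible.

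(ii) **The sharp dependence on the shift.** When $\tau/L$ exceeds a constant, the best worst-case error has exact order
$$\big(\beta^2L\nu^2D^4/K\big)^{1/3}+\nu D/\sqrt K,$$
with dimension-free constants (Theorem 2 and Corollary 1). Decreasing the shift cannot raise the exponent above $1/3$, and matching SGD requires a shift of order at least $K^{1/4}$.

(iii) **Fixed problems in low dimension.** For any constant positive shift and stepsizes $\gamma_0(k+1)^{-a}$, no asymptotic rate exponent above $\min\{a/2,1-a\}\le1/3$ holds for the last iterate on all problems of dimension at most two (Theorem 3).

The mechanism behind (i) is as follows. Noise keeps the strongly curved coordinates at a distance of about $\sqrt\gamma$ from their optimum. A sample whose noise is smaller than this produces a gradient difference parallel to the true gradient. The secant equation then makes $H_k$ repeat that entire step, including its noise along a flat direction, while the pair stays in memory. Steps from samples with large noise are not repeated. Centered noise thereby acquires a mean of order up to $\sqrt\gamma$. Balancing $\sqrt\gamma$ against $1/(\gamma K)$ gives $K^{-1/3}$.

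**Outline of the paper:** Section 2 defines the scheme and the assumptions. Section 3 proves the lower bound, and Section 4 the matching rate. Section 5 treats fixed low-dimensional problems. Section 6 concludes, and the Appendix holds the proofs of the lemmas.

**Notation:** We use $\|\cdot\|$ for the Euclidean and operator norms, $f^*$ for the optimal value, and $X^*$ for the solution set. The history $\mathcal F_k$ is generated by $\xi_0,\dots,\xi_{k-1}$. We write $\mathsf E[Z;\mathcal A]\triangleq\mathsf E[Z\mathbf 1_{\mathcal A}]$ and $t_+\triangleq\max\{t,0\}$.

## 2. Outline of the stochastic LBFGS scheme

Fix a memory size $m\ge1$ and a storage period $T\ge1$. The scheme is
$$x_{k+1}:=x_k-\gamma_kH_kg_k,\qquad g_k:=\nabla F(x_k,\xi_k)+\mu_k(x_k-x_0).\tag{S-LBFGS}$$
Whenever $T$ divides $k$, it stores the pair
$$s_k:=x_{k+1}-x_k,\qquad y_k:=\nabla F(x_{k+1},\xi_k)-\nabla F(x_k,\xi_k)+\tau_ks_k .$$
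A pair with $s_k^Ty_k=0$ is replaced by $(v,(L+\tau_k)v)$ for a fixed unit vector $v$.

Until $m$ pairs exist, we set $J_k:=\emptyset$ and $H_k:=h\mathbf I$, where $h>0$. Afterwards, $J_k\subset[k-mT,k-1]$ consists of the $m$ latest stored indices. With $j:=\max J_k$, the matrix $H_k$ is obtained from $(s_j^Ty_j/y_j^Ty_j)\mathbf I$ by applying
$$H\mapsto\Big(\mathbf I-\frac{y_is_i^T}{s_i^Ty_i}\Big)^TH\Big(\mathbf I-\frac{y_is_i^T}{s_i^Ty_i}\Big)+\frac{s_is_i^T}{s_i^Ty_i}\tag{2.1}$$
for $i\in J_k$ in increasing order. It is $\mathcal F_k$-measurable.

Algorithm 1 of [17] is the case $T=2$, $h=1$, $\tau_k\propto\mu_k^\delta$, with power laws for $\gamma_k$ and $\mu_k$. Apart from the start-up iterations, the case $T=1$, $\mu_k=\tau_k=0$ is the online LBFGS method of [11].

**Assumption 1 (Problem class).**

(a) Each $F(\cdot,\xi)$ is convex and has an $L$-Lipschitz gradient.

(b) The $\xi_k$ are i.i.d., and for all $x$ we have $\mathsf E[\nabla F(x,\xi)]=\nabla f(x)$ and $\mathsf E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\nu^2$.

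(c) $X^*\neq\emptyset$ and $\operatorname{dist}(x_0,X^*)\le D$.

This is the class used in [17]. Throughout, $L,\nu,D>0$.

**Assumption 2 (Conditions on the schedules).** Let $M\ge2$, $c>0$, $\tau\ge0$, and $\beta=L/(L+\tau)$. The sequences are deterministic, and for all $k$:

(a) $0<\beta\gamma_k\le c$, and $\gamma_k\le M\gamma_i$ for $i\le k$;

(b) $0\le\mu_k/M\le\mu_{k+1}\le\mu_k\le ML$;

(c) $\tau\le\tau_k\le M(L+\tau)$, $\ |\tau_{k+1}-\tau_k|\le cL$, and $1/M\le h(L+\tau)\le M$.

Along a direction of curvature $L$, the secant equation scales the gradient by $1/(L+\tau_k)$. Part (a) therefore limits the effective stepsize to $c/L$. For any $c$, the schedules of [17] satisfy Assumption 2 with $\tau=0$ and a suitable $M$, provided $\gamma_0$ and $\delta$ are small.

**Remark 1 (Normalization).** Replace $F$ by $F(x_0+Dx,\xi)/(LD^2)$, and replace $(\mu_k,\tau_k,h,\nu)$ by $(\mu_k/L,\tau_k/L,Lh,\nu/(LD))$. This preserves the scheme, $\gamma_k$, and $\beta$. In Sections 3 and 4 we may thus take $L=D=1$ and $x_0=0$.

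The matrix $H_k$ does not change when a pair is multiplied by a nonzero scalar. It is divided by $\lambda$ when every $y_i$ is multiplied by $\lambda>0$. The next lemma is stated for pairs normalized in this way.

**Lemma 1 (Expansion of the LBFGS matrix).** Let $s_1,\dots,s_m$ be unit vectors and $y_i=s_i+v_i$, where $\|v_i\|\le\Delta\le1/2$. Let $\mathbf I+E$ be the resulting LBFGS matrix and $P_i\triangleq s_is_i^T$. The following hold with $C$ depending only on $m$.

(a) $\|E\|\le C\Delta$ and $\|E-Z_m\|\le C\Delta^2$, where $Z_0:=-(s_m^Tv_m)\mathbf I$ and
$$Z_i:=(\mathbf I-P_i)Z_{i-1}(\mathbf I-P_i)-s_iv_i^T-v_is_i^T+(s_i^Tv_i)P_i .$$

(b) Suppose $v_i=\delta_is_i-\hat\beta r_ie$, where $e$ is a unit vector, $r_i=e^Ts_i$, $\hat\beta\in[0,1]$, and $\delta_m=0$. Put $\rho=\max_i|r_i|$ and suppose $|\delta_i|+\hat\beta\rho\le\Delta$ for all $i$. Then
$$\Big\|Ee-\hat\beta\sum_{i=1}^mr_i(\mathbf I-P_m)\cdots(\mathbf I-P_{i+1})s_i\Big\|\le C\rho\Delta .$$

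*Proof.* See Appendix 7.1. ∎

## 3. Lower bound analysis

Fix $m,T,M$ and $\epsilon>0$, and let $q\triangleq\max\{3,1/\epsilon\}$. In this section and Appendices 7.2–7.4, $C$ and the constants in $\mathcal O(\cdot)$ depend only on $m,T,M,q$. The construction involves a probability $p$, on which these constants do not depend. Each statement holds once $p$ is below a threshold determined by $m,T,M,q$.

We take $L=D=1$ and $x_0=0$, impose Assumption 2 with $c\le p^4$, and assume
$$\beta\sqrt K\ge\max\{\nu^2,1/\nu\}.\tag{3.1}$$

### 3.1. The least-squares problem

Let $\theta\triangleq p^3K^{-1/q}$ if $\beta>p$, and $\theta\triangleq p^3$ otherwise. Define
$$\sigma\triangleq p^3\Big(\frac{\nu^2}{\beta\theta K}\Big)^{1/3},\qquad b\triangleq\theta\sigma,\qquad \ell\triangleq p^2\beta b=p^5\theta^{2/3}\Big(\frac{\beta^2\nu^2}{K}\Big)^{1/3}.\tag{3.2}$$
From (3.1) and $\theta K\ge p^3\sqrt K$ we get
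$$\sigma\le p^2\nu,\qquad b\le p^3\sigma,\qquad b\le p^5 .$$

Let $n=K^2+1$, let $e$ be the first coordinate vector, and write $x=ue+z$ with $z\perp e$. Set
$$F(x,\xi)\triangleq\tfrac12(x-e)^TA(x-e)+\xi^Tx,\qquad A\triangleq\mathbf I-(1-\ell)ee^T .\tag{3.3}$$
Up to a term free of $x$, this is the least-squares loss $\frac12\|A^{1/2}(x-e)+A^{-1/2}\xi\|^2$.

The noise is $\xi_k=b_ke+\sigma_k\omega_k$. Here $\omega_k$ is uniform on the $2K^2$ signed coordinate vectors orthogonal to $e$. Independently of $\omega_k$, the sample has one of two types:
$$(b_k,\sigma_k)=\begin{cases}(b,\ \sigma)&\text{with probability }p\quad(\text{quiet}),\\ (-pb/(1-p),\ \nu/2)&\text{with probability }1-p\quad(\text{loud}).\end{cases}$$
Then $\mathsf E[\xi_k]=0$ and $\|\xi_k\|\le\nu$, so Assumption 1 holds with $X^*=\{e\}$. Also $f(x)-f^*\ge\frac\ell2(1-u)^2$ and $|b_k-\ell|\le b$.

Let $\Omega_0$ be the event that $\omega_0,\dots,\omega_{K-1}$ are pairwise orthogonal and $\xi_0$ is loud. Its probability is at least $(1-p)/2\ge1/4$. **Until the last step of the proof of Theorem 1, all probabilities and expectations are conditional on $\Omega_0$.** Under this conditioning, the types of $\xi_k,\xi_{k+1},\dots$ are still i.i.d. and independent of $\mathcal F_k$ for every $k\ge1$. In what follows, $k<K$.

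By induction, $x_k$ and the pairs used in $H_k$ lie in $S_k\triangleq\operatorname{span}\{e,\omega_0,\dots,\omega_{k-1}\}$. Hence $H_k$ preserves $S_k$ and has $\omega_k$ as an eigenvector. In particular $s_k\ne0$, so no pair is degenerate.

Put $\eta_k\triangleq\gamma_k/(1+\tau_{\max J_k})$, or $\eta_k\triangleq\gamma_kh$ if $J_k=\emptyset$. Define $E_k$ by $\gamma_kH_k=\eta_k(\mathbf I+E_k)$. Assumption 2 gives
$$\eta_k\le Cp^4,\qquad \eta_k\le C\eta_i\quad(i\le k).\tag{3.4}$$
Let $G_k\triangleq(\ell+\mu_k)u_k$, and define
$$\Psi_k\triangleq(A+\mu_k\mathbf I)x_k=G_ke+(1+\mu_k)z_k,\qquad \bar g_k\triangleq\Psi_k+(b_k-\ell)e,$$
$$d_k\triangleq(\mathbf I+E_k)g_k,\qquad \pi_k\triangleq e^TE_k\bar g_k .$$
Then $g_k=\bar g_k+\sigma_k\omega_k$ and $x_{k+1}=x_k-\eta_kd_k$. Since $e^TE_k\omega_k=0$, we have $e^Td_k=G_k+b_k-\ell+\pi_k$. Consequently, for $k\le K$,
$$u_k=\sum_{i<k}\zeta_{ki}(\ell-b_i-\pi_i),\qquad \zeta_{ki}\triangleq\eta_i\prod_{i<l<k}\big(1-\eta_l(\ell+\mu_l)\big).\tag{3.5}$$
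These weights are deterministic and satisfy $0\le\zeta_{ki}\le\eta_i$. Because $\mu_k$ is non-increasing, $(\ell+\mu_k)\sum_i\zeta_{ki}\le1$.

In (3.5), $\ell$ pulls $u_k$ toward its optimal value $1$, and $b_i$ is centered noise. We will show that the quasi-Newton correction $\pi_i$ overcomes this pull.

### 3.2. Preliminary estimates

Let $\hat s_k\triangleq d_k/\|d_k\|$, $r_k\triangleq e^T\hat s_k$, and $\rho_k\triangleq\max_{i\in J_k}|r_i|$, with $\rho_k=0$ if $J_k=\emptyset$. We use the $\mathcal F_k$-measurable quantities
$$X_k\triangleq\|\Psi_k\|+\sigma,\qquad W_k\triangleq X_k\sum_{i\in J_k}|r_i|,\qquad U_k\triangleq b+|G_k|+W_k,$$
and the decreasing events
$$\mathcal G_k\triangleq\{\beta|r_i|\le p\ \text{ for all }i<k\}\in\mathcal F_k,\qquad k\le K .$$
Note that $\|\bar g_k\|\le X_k$.

Suppose $J_k\neq\emptyset$ and let $j=\max J_k$. After normalizing $s_i$ and dividing $y_i$ by $1+\tau_j$, the pairs have the form in Lemma 1(b), with
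$$\delta_i=\frac{\tau_i-\tau_j}{1+\tau_j},\qquad \hat\beta_k=\frac{1-\ell}{1+\tau_j}\in[\beta/C,\beta].$$
Here $|\delta_i|\le mTp^4\beta$, so on $\mathcal G_k$ we may take $\Delta=\beta(p+\rho_k)\le2p$.

Let $Q_{ki}$ be the ordered product of the projectors $\mathbf I-\hat s_l\hat s_l^T$ over $l\in J_k$ with $l>i$. Put $\Theta_{ki}\triangleq r_i\bar g_k^TQ_{ki}\hat s_i$, so that $|\Theta_{ki}|\le|r_i|X_k$. On $\mathcal G_k$, Lemma 1 yields
$$\Big|\pi_k-\hat\beta_k\sum_{i\in J_k}\Theta_{ki}\Big|\le C\beta(p+\rho_k)W_k,\tag{3.6}$$
$$\|E_k\|\le Cp\le\tfrac12,\qquad|\pi_k|\le C\beta W_k,\qquad|e^Td_k|\le CU_k.\tag{3.7}$$
The bounds (3.7) also hold when $J_k=\emptyset$, since then $E_k=0$.

Let $N_k$ be the number of consecutive quiet samples immediately before iteration $k$, and put $R_k\triangleq(2M)^{N_k}$. Set $\vartheta_k\triangleq1$ if $\xi_k$ is quiet and $\vartheta_k\triangleq p^2$ if it is loud.

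**Lemma 2 (Pathwise bounds).** On $\mathcal G_k$:

(a) $X_k\le Cp^2\nu$ and $X_k/6\le\|d_k\|\le2\nu$;

(b) $|r_i|R_kX_k\le C\vartheta_iR_iU_i$ for all $i\in J_k$.

*Proof.* See Appendix 7.2. ∎

**Lemma 3 (Moment bounds).** Write $\|Z\|_{(k)}\triangleq\mathsf E[|Z|^q;\mathcal G_k]^{1/q}$. Then:

(a) $\|R_kU_k\|_{(k)}\le Cb$ and $\|r_k\|_{(k)}\le C\theta$;

(b) $\mathsf E[|G_k|+W_k;\mathcal G_k]\le Cpb$;

(c) $\mathbb P(\mathcal G_K^c)\le C\beta^2p^4$.

*Proof.* See Appendix 7.3. ∎

Call an index $i$ *mature* if $\eta_i\nu^2\ge\sigma^2/p^4$ and $\sum_{l<i}\eta_l\ge1$. At such an index, the accumulated noise is likely to exceed the noise of a quiet sample.

**Lemma 4 (Accumulated noise).** If $i$ is mature, then the event
$$\mathcal A_i\triangleq\{\sigma+\eta_i\nu\le p\|z_i\|\ \text{ and }\ |G_i|+W_i\le\sqrt p\,b\}\in\mathcal F_i$$
satisfies $\mathbb P(\mathcal G_i\setminus\mathcal A_i)\le C\sqrt p$.

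*Proof.* See Appendix 7.4. ∎

### 3.3. The drift and the lower bound

**Proposition 1 (Drift created by the curvature pairs).** If $J_k$ is nonempty and all its elements are mature, then $\mathsf E[\pi_k;\mathcal G_k]\ge\beta pb/C$.

*Proof.* By Lemma 3 and the Cauchy–Schwarz inequality, the right side of (3.6) has expectation on $\mathcal G_k$ at most $C\beta(p^2b+\theta b)\le C\beta p^2b$. It therefore suffices to prove $\mathsf E[\Theta_{ki};\mathcal G_k]\ge pb/C$ for each $i\in J_k$.

Let $\mathcal B$ be the event that $\mathcal A_i$ holds, $\xi_i$ is quiet, and $\xi_{i+1},\dots,\xi_{k-1}$ are loud. By Lemma 2(b), $|\Theta_{ki}|\le C\vartheta_iR_iU_i$ on $\mathcal G_k$. We bound the contribution of $\mathcal B^c$ using Lemma 3(a) and the independence of the types from $\mathcal F_i$:

- The case that $\xi_i$ is loud contributes at most $Cp^2b$.
- The case that $\xi_i$ and one of $\xi_{i+1},\dots,\xi_{k-1}$ are both quiet contributes at most $Cp^2b$.
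- The case that $\xi_i$ is quiet and $\mathcal A_i$ fails contributes at most $Cpb\,\mathbb P(\mathcal G_i\setminus\mathcal A_i)^{1/2}\le Cp^{5/4}b$.

Thus
$$\mathsf E[|\Theta_{ki}|;\mathcal G_k\setminus\mathcal B]\le Cp^{5/4}b.\tag{3.8}$$

Now work on $\mathcal B\cap\mathcal G_k$. By (3.7) and the definition of $\mathcal A_i$,
$$e^Td_i=b-\ell+G_i+\pi_i\ge b/2 .$$
Also $\|g_i-(1+\mu_i)z_i\|\le2\sigma\le2p\|z_i\|$. Lemma 2(a) and (3.4) give $\|x_k-x_i\|\le C\eta_i\nu\le Cp\|z_i\|$, and $(\ell+\mu_k)|u_i|\le|G_i|\le p\|z_i\|$. It follows that
$$d_i=(1+\mu_i)z_i+\mathcal O(p\|z_i\|),\qquad \bar g_k=(1+\mu_k)z_i+\mathcal O(p\|z_i\|).$$
Each $l\in J_k$ with $l>i$ is loud, so $\hat s_l=\omega_l+\mathcal O(p)$ by Lemma 2(a) and (3.7). Since $\omega_l\perp\hat s_i$, we get $Q_{ki}\hat s_i=\hat s_i+\mathcal O(p)$. Hence
$$\Theta_{ki}=(e^Td_i)\,\frac{\bar g_k^TQ_{ki}\hat s_i}{\|d_i\|}=(e^Td_i)\Big(\frac{1+\mu_k}{1+\mu_i}+\mathcal O(p)\Big)\ge\frac bC .$$
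Finally, Lemmas 3(c) and 4 give
$$\mathbb P(\mathcal B\cap\mathcal G_k)\ge p(1-p)^{mT}(1-C\sqrt p)-Cp^4\ge p/2 .$$
Together with (3.8), this proves the claim for small $p$. ∎

**Theorem 1 (Lower bound for stochastic LBFGS).** For all $m,T,M$ and $\epsilon>0$ there is $c>0$ with the following property. Let $\tau\ge0$ and $\beta=L/(L+\tau)$, and suppose
$$\beta\sqrt K\ge\max\{\nu^2/(LD)^2,\ LD/\nu\}.$$
Then there is a least-squares problem in dimension $K^2+1$, satisfying Assumption 1, such that for every schedule satisfying Assumption 2 and every deterministic convex combination $\bar x$ of $x_0,\dots,x_K$,
$$\mathsf E[f(\bar x)]-f^*\ \ge\ cK^{-\epsilon}\Big(\frac{\beta^2L\nu^2D^4}{K}\Big)^{1/3}.$$
If $\beta\le c$, the factor $K^{-\epsilon}$ can be omitted.

*Proof.* Normalize as in Remark 1 and use problem (3.3). By (3.5),
$$\bar u\triangleq e^T\bar x=\sum_{k<K}\zeta_k(\ell-b_k-\pi_k)$$
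with deterministic weights $0\le\zeta_k\le\eta_k$.

By (3.7), Lemma 3(a,c), and the Cauchy–Schwarz inequality,
$$\mathsf E[|\ell-b_k-\pi_k|;\mathcal G_k\setminus\mathcal G_K]\le C\beta p^2b .$$
For $k\ge1$ we have $\mathsf E[b_k;\mathcal G_k]=0$. Since $\ell=\beta p^2b$, we obtain
$$\mathsf E[\ell-b_k-\pi_k;\mathcal G_K]\le C\beta p^2b-\mathsf E[\pi_k;\mathcal G_k].\tag{3.9}$$
The right side is nonpositive whenever Proposition 1 applies to $k$. For any other $k\ge1$ it is at most $C\beta pb$, by (3.7) and Lemma 3(b). The term $k=0$ contributes at most $b$.

Suppose Proposition 1 does not apply to $k$. By (3.4), either $\eta_k\le C\sigma^2/(p^4\nu^2)$ or $\sum_{l\le k}\eta_l\le2$. The $\eta_k$ of all such indices therefore sum to at most $CK\sigma^2/(p^4\nu^2)+2$. Using (3.2),
$$\mathsf E[\bar u;\mathcal G_K]\le\frac{C\beta\theta K\sigma^3}{p^3\nu^2}+Cb=Cp^6+Cb\le\frac14 .$$
As $\mathbb P(\mathcal G_K)\ge3/4$, we get $\mathsf E[1-\bar u;\mathcal G_K]\ge1/2$, and so $\mathsf E[(1-\bar u)^2]\ge1/4$.

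Removing the conditioning on $\Omega_0$ gives $\mathsf E[f(\bar x)]-f^*\ge\ell/32$. By (3.2),
$$\ell\ge p^7K^{-\epsilon}(\beta^2\nu^2/K)^{1/3},$$
and the factor $K^{-\epsilon}$ is absent when $\beta\le p$. Take $c=p^7/32$. ∎

## 4. A matching rate analysis

We next show that the dependence on $K$ and $\beta$ in Theorem 1 is attained. The schedule is written in the units of Remark 1. Let $k_0\triangleq\lceil8/c\rceil$ and $t_k\triangleq k+k_0$, and set
$$\mu_k:=\min\Big\{1,\ \Big(\frac{\beta^2\nu^2}{t_k}\Big)^{1/3}+\frac{\nu}{\sqrt{t_k}}+\frac{k_0}{t_k}\Big\},\qquad\gamma_k:=\frac8{\beta t_k\mu_k},\qquad\tau_k:=\tau,\qquad h:=\beta .\tag{4.1}$$
The sequence $\mu_k$ is non-increasing, while $t_k\mu_k$ is non-decreasing and at least $k_0$. Hence Assumption 2 holds.

**Theorem 2 (Dimension-free rate).** Let $c$ be sufficiently small in terms of $m$, let $\beta\le c$, and let Assumption 1 hold. Use schedule (4.1), and suppose $\mu_{K-1}<1$. Let $\bar x$ be the average of $x_0,\dots,x_{K-1}$ with weights proportional to $t_k^2\gamma_k$. Then
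$$\mathsf E[f(\bar x)]-f^*\le C\Big[\Big(\frac{\beta^2L\nu^2D^4}K\Big)^{1/3}+\frac{\nu D}{\sqrt K}+\frac{LD^2}K\Big],$$
where $C$ depends only on $m$ and $c$. The last iterate $x_K$ satisfies the same bound multiplied by $\beta^{-2}$.

*Proof.* Take $L=D=1$ and $x_0=0$. Every pair satisfies $\|\beta y_i-s_i\|\le2\beta\|s_i\|$. By Lemma 1(a),
$$\gamma_kH_k=\eta_k(\mathbf I+E_k),\qquad\eta_k\triangleq\frac8{t_k\mu_k}\le\frac19,\qquad\|E_k\|\le C\beta\le\frac12 .$$
Let $f_k(x)\triangleq f(x)+\frac{\mu_k}2\|x\|^2$, $\ \delta_k\triangleq\mathsf E[f_k(x_k)]-f^*\ge0$, and $\Gamma_k\triangleq\mathsf E\|\nabla f_k(x_k)\|^2$. Write $t=t_{K-1}$ and $\mu=\mu_{K-1}$.

We start from the descent recursion used in [17]. The gradient of $f_k$ is $2$-Lipschitz and $f_{k+1}\le f_k$, so
$$\delta_{k+1}\le\delta_k-\tfrac14\eta_k\Gamma_k+3\eta_k^2\nu^2 .$$
Strong convexity gives $\Gamma_k\ge2\mu_k\delta_k-\mu_k^2$. Applying this to half of the term in $\Gamma_k$, we find
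$$\delta_{k+1}+\tfrac18\eta_k\Gamma_k\le(1-2/t_k)\delta_k+\mu_k/t_k+3\eta_k^2\nu^2 .$$
Multiply by $t_k^2$, use $t_k^2(1-2/t_k)\le(t_k-1)^2$, and sum over $k<K$. Since $k_0\le t_k\mu_k\le t\mu$ and $t_k\eta_k\le8/\mu$,
$$t^2\delta_K+\sum_{k<K}t_k^2\eta_k\Gamma_k\le Ct^2Q,\qquad Q\triangleq\mu+\frac{\nu^2}{t\mu^2}.\tag{4.2}$$
Because $\mu<1$, (4.1) gives $Q\le2$ and $\beta^2Q\le2\mu$. This proves the statement on $x_K$.

Choose $x^*\in X^*$ with $\|x^*\|\le1$, and put $V_k\triangleq\mathsf E\|x_k-x^*\|^2$. Convexity gives
$$2\nabla f_k(x)^T(x-x^*)\ge2(f(x)-f^*)+\mu_k(\|x-x^*\|^2-1),$$
and Young's inequality gives
$$2|(x-x^*)^TE_k\nabla f_k(x)|\le\tfrac{\mu_k}2\|x-x^*\|^2+\tfrac{C\beta^2}{\mu}\|\nabla f_k(x)\|^2 .$$
Expanding $\|x_{k+1}-x^*\|^2$, we obtain
$$V_{k+1}+2\eta_k(\mathsf E[f(x_k)]-f^*)\le\Big(1-\frac4{t_k}\Big)V_k+\frac8{t_k}+C\Big(1+\frac{\beta^2}\mu\Big)\eta_k\Gamma_k+3\eta_k^2\nu^2 .$$
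Multiplying by $t_k^2$, summing, and using (4.2) yields
$$\sum_{k<K}t_k^2\eta_k(\mathsf E[f(x_k)]-f^*)\le Ct^2\big(1+Q+\beta^2Q/\mu\big)\le Ct^2 .$$
Finally, $\sum_{k<K}t_k^2\eta_k\ge\eta_{K-1}\sum_{k<K}t_k^2\ge t^2/(C\mu)$. Jensen's inequality now gives $\mathsf E[f(\bar x)]-f^*\le C\mu$. ∎

Fix $m,T,M$, and take $c$ small enough for Theorem 2 and for Theorem 1 with $\epsilon=1/3$. Let $\mathcal E_K(\tau)$ be the infimum, over schedules satisfying Assumption 2 and over averaging weights, of the worst expected error under Assumption 1 in any dimension.

**Corollary 1 (Exact order).** There is $K_1$, independent of $\tau$, such that for all $\tau\ge L/c$ and $K\ge K_1$,
$$\mathcal E_K(\tau)=\Theta\Big(\Big(\frac L\tau\Big)^{2/3}\Big(\frac{L\nu^2D^4}K\Big)^{1/3}+\frac{\nu D}{\sqrt K}\Big).$$
The implied constants depend only on $m,T,M,c$.

*Proof.* Normalize as before. Theorem 2 gives the upper bound.

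The first term exceeds the second, up to constants, only if $\beta^4K\ge\nu^2$. In that case $\beta\sqrt K\ge\sqrt\nu K^{1/4}$, so Theorem 1 applies for large $K$.

The second term is the classical statistical bound. Take $F(x,\xi)=\frac\ell2x^2-\xi x$ with $\ell=\nu/\sqrt K\le1$ and $\xi\sim N(\pm\ell,\nu^2)$, so that the minimizer is $\pm1$. For one of the two signs, any estimator based on $K$ samples misses that sign with probability at least $\mathbb P(N(0,1)>1)$. It then has error at least $\ell/2$. ∎

**Remark 2 (The choice of the shift).** For $\tau\propto K^s$ with $s>0$, the optimal exponent is $\min\{(1+2s)/3,\ 1/2\}$. The rate of SGD is reached precisely when $\tau/L$ is at least of order $(KL^2D^2/\nu^2)^{1/4}$. By Lemma 1(a), $H_k$ then equals a multiple of the identity up to a relative error $\mathcal O(K^{-1/4})$.

## 5. Analysis of fixed problems in low dimension

The problem in Theorem 1 depends on $K$. That leaves room for a faster asymptotic rate with constants depending on the problem or its dimension. We now exclude this for a constant shift, without using Assumption 2.

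**Theorem 3 (No faster asymptotic rate).** Let $\tau_k\equiv\tau>0$, let $0\le\mu_k\to0$, and let $\gamma_k=\gamma_0(k+1)^{-a}$ with $\gamma_0>0$ and $0<a\le1$. There is a problem of dimension at most two, satisfying Assumption 1 for some $L,\nu,D$, such that
$$\limsup_{k\to\infty}\ k^r\big(\mathsf E[f(x_k)]-f^*\big)=\infty\qquad\text{for every }r>\min\{a/2,\ 1-a\}.$$
For $a\le2/3$, the problem has four samples and depends only on $m$ and $\tau$.

*Proof.* Scale so that $\tau=1$ and $x_0=0$. Define $\phi$ by $\phi(-1)=\phi'(-1)=0$ and $\phi''(u)=\exp(-1/t)$, where $t=|u+1|$. Integration gives, for each $\delta\in(0,1]$,
$$|\phi'|\le\min\{t,\ t^2\exp(-1/t)\},\qquad\phi\ge c_\delta\max\{1,t^2\}\exp(-(1+\delta)/t).\tag{5.1}$$
In particular, $|\phi'|\le C_\delta\phi^{1/(1+\delta)}$.

**Case $a\le2/3$.** Write $x=(u,z)\in\mathbb R^2$. Let $\xi=(\varsigma,\chi)$ be uniform on $\{\pm1\}^2$, let $d_\chi=(4/5,3\chi/5)$, and define
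$$F(x,\xi)\triangleq\varsigma\,d_\chi^Tx+\frac\lambda4z^2+\frac{\lambda\chi}2\int_0^z\min\{|w|,1\}\,dw+\lambda^2\phi(u).$$
The constant $\lambda>0$ is small in terms of $m$. Each sample is convex with a $\lambda$-Lipschitz gradient, the variance is bounded, and $f=\lambda z^2/4+\lambda^2\phi(u)$ with $f^*=0$. For $0<|z|<1$, the curvature of a sample in $z$ is $\lambda\mathbf 1\{\chi z>0\}$. After start-up, $H_k=\mathbf I+\mathcal O(\lambda)$ by Lemma 1(a).

Below, $C$ and the constants in $\mathcal O(\lambda)$ and $\mathcal O(\lambda^2)$ depend only on $m$. The positive constants $C',c'$ are independent of the iteration index, which is taken large.

Suppose that $\mathsf E[f(x_k)]\le C'k^{-r}$ for some $r>a/2$. By (5.1) and Jensen's inequality,
$$\mathsf E[f(x_k)]+\mathsf E|\phi'(u_k)|=o(\sqrt{\gamma_k}),\qquad\mathsf E|u_k+1|+\mathsf E|z_k|\to0 .\tag{5.2}$$

*Step 1: the off-diagonal entry.* With $j=\max J_k$, we claim that
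$$-(H_k)_{uz}\,z_k\ge\frac\lambda8(\chi_jz_k)_+-C\lambda^2|z_k|-C'\big(\gamma_k+f(x_k)\big).\tag{5.3}$$
Outside the box $\{|z|\le1/2,\ |u+1|\le1\}$ we have $|z_k|\le C'f(x_k)$, so (5.3) is immediate.

Inside the box, the bound $\|x_{i+1}-x_i\|\le C'\gamma_i(1+\|x_i\|)$ places the last $mT$ iterates within $C'\gamma_k$ of $x_k$. If $|z_k|$ is at most this distance, (5.3) is again immediate. Otherwise their $z$-coordinates all have the sign of $z_k$. By the symmetry $(z,\chi)\mapsto(-z,-\chi)$, assume $z_k>0$.

Number the stored pairs $1,\dots,m$ and normalize them. Put $a_i=\mathbf 1\{\chi_i=1\}$ and $A_i=\operatorname{diag}(0,a_i)$. Then
$$s_i=d_{\chi_i}+\mathcal O(\lambda),\qquad y_i=s_i+\lambda A_is_i+\mathcal O(\lambda^2).$$
Let $n_i=(-3\chi_i/5,4/5)$, the unit normal to $d_{\chi_i}$. Lemma 1(a) gives
$$H_k=\mathbf I+\lambda\,(q_mn_mn_m^T-A_m)+\mathcal O(\lambda^2),$$
where
$$q_1=\frac{16a_1-9a_m}{25},\qquad q_i=(n_i^Tn_{i-1})^2q_{i-1}+\frac{16}{25}(a_i-a_{i-1}).$$
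Put $\tilde q_i=\chi_iq_i$. Then $\tilde q_1\in[0,\frac{16}{25}]$. If $\chi_i=\chi_{i-1}$, then $\tilde q_i=\tilde q_{i-1}$. Otherwise
$$\tilde q_i=\tfrac{16}{25}-\big(\tfrac7{25}\big)^2\tilde q_{i-1}\in\big[\tfrac7{25},\tfrac{16}{25}\big].$$
If the sign never changes, then $\tilde q_m=\frac7{25}a_m$. In all cases, therefore, $\tilde q_m\ge\frac7{25}a_m$. Since $(H_k)_{uz}=-\frac{12}{25}\lambda\tilde q_m+\mathcal O(\lambda^2)$, claim (5.3) follows.

*Step 2: the drift.* The sign $\chi_j$ is independent of $z_j$, and $\mathsf E|z_k-z_j|\le C'\gamma_k$. Hence $\mathsf E(\chi_jz_k)_+\ge\frac12\mathsf E|z_k|-C'\gamma_k$. By (5.2), $\mathsf E[-(H_k)_{uu}u_k]\ge1/4$. Moreover,
$$\mathsf E[u_{k+1}-u_k\mid\mathcal F_k]=-\gamma_k\Big[(H_k)_{uu}\big(\lambda^2\phi'(u_k)+\mu_ku_k\big)+(H_k)_{uz}\big(\tfrac\lambda2+\mu_k\big)z_k\Big].$$
For small $\lambda$, (5.2) and (5.3) now give
$$\mathsf E[u_{k+1}]-\mathsf E[u_k]\ge c'\gamma_k\big(\mathsf E|z_k|+\mu_k\big)-o(\gamma_k^{3/2}).\tag{5.4}$$

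*Step 3: the size of $z_k$.* Consider a block $N\le k<2N$. Put $\gamma=\gamma_N$, so that $\gamma/2\le\gamma_k\le\gamma$, and let $\psi(z)=\sqrt{z^2+\gamma}$. This function is convex, with $|\psi'|\le1$, and $\psi''\ge c'/\sqrt\gamma$ on $[-2\sqrt\gamma,2\sqrt\gamma]$.

The event $\{|z_k|\le\sqrt\gamma,\ |u_k+1|\le1\}$ has probability at least $1-\mathsf E|z_k|/\sqrt\gamma-o(1)$. On it, $\gamma/4\le|z_{k+1}-z_k|\le\gamma$. Also,
$$\mathsf E\big|\mathsf E[z_{k+1}-z_k\mid\mathcal F_k]\big|\le C'\gamma(\mathsf E|z_k|+\mu_k)+o(\gamma^{3/2}).$$
Taylor's formula therefore yields
$$\mathsf E[\psi(z_{k+1})]-\mathsf E[\psi(z_k)]\ge c'\gamma^{3/2}-C'\gamma(\mathsf E|z_k|+\mu_k).$$
Sum over the block. We have $\mathsf E[\psi(z_{2N})]\to0$, while $N\gamma^{3/2}$ is bounded below because $a\le2/3$. Thus
$$\gamma\sum_{N\le k<2N}(\mathsf E|z_k|+\mu_k)\ge c'N\gamma^{3/2}.$$
By (5.4), $\mathsf E[u_{2N}]-\mathsf E[u_N]\ge c'$ for all large $N$. This contradicts (5.2).

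**Case $a>2/3$.** Take the noiseless problem $F(u)=\lambda\phi(u)$ with $\lambda\le1$. After start-up, $0<H_k\le1$. Choose $k_1$ beyond start-up so that $\gamma_k(1+\mu_k)\le1/2$ for $k\ge k_1$. For small $\lambda$, the quantity $t_k\triangleq u_k+1$ is positive at $k=k_1$.

For $k\ge k_1$, (5.1) gives $t_{k+1}\ge t_k/2$. When $t_k\le1$, it also gives $t_{k+1}\ge t_k-\gamma_kt_k^2\exp(-1/t_k)$. Hence
$$\exp(1/t_{k+1})\le\max\{\exp(2),\ \exp(1/t_k)+4\gamma_k\}.$$
By (5.1), $f(x_k)\ge c'(1+\sum_{i<k}\gamma_i)^{-1-\delta}$ for each $\delta\in(0,1]$. This proves the claim for $r>1-a$. ∎

For example, with $a=1/2$ the last iterate of SGD attains $\mathcal O(\log k/\sqrt k)$ [10]. With the same stepsizes, stochastic LBFGS has no exponent above $1/4$ on the four-sample problem.

## 6. Concluding remarks

The exponent $1/3$ obtained in [17] is the best that (S-LBFGS) can achieve with bounded shifts and the schedules of Assumption 2. Averaging does not improve it, and exact curvature pairs do not either. The obstruction is the dependence between $H_k$ and the noise accumulated in $x_k$.

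Some cases are not covered. Theorem 1 does not treat large or data-dependent stepsizes, growing batches, or variance reduction. For small shifts it loses a factor $K^{-\epsilon}$, and we have not determined how much worse than $K^{-1/3}$ the method may become when $\tau_k$ vanishes quickly. Theorem 3 is limited to constant shifts and to the last iterate.

## 7. Appendix

### 7.1. Proof of Lemma 1

Drop the index $i$ from the pair. Put $\kappa=s^Ty\in[\frac12,\frac32]$ and $w=(\mathbf I-P)v$. Then $y=\kappa s+w$ and
$$V\triangleq\mathbf I-ys^T/\kappa=\mathbf I-P-ws^T/\kappa .$$
Let $\mathbf I+E^{(i)}$ be the matrix after $i$ updates. Expanding $V^TV$ in (2.1) gives
$$E^{(i)}=V^TE^{(i-1)}V+B,\qquad B\triangleq\Big(\frac1\kappa-1+\frac{\|w\|^2}{\kappa^2}\Big)P-\frac{sw^T+ws^T}\kappa,$$
starting from $E^{(0)}=\big(\kappa_m/(\kappa_m^2+\|w_m\|^2)-1\big)\mathbf I$.

(a) We have $E^{(0)}=Z_0+\mathcal O(\Delta^2)$, $\ V=\mathbf I-P+\mathcal O(\Delta)$, and
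$$B=-sv^T-vs^T+(s^Tv)P+\mathcal O(\Delta^2).$$
Induction over the $m$ updates proves both claims.

(b) Here $w=-\hat\beta r(e-rs)$, so $\|w\|\le\hat\beta\rho$ and $w^Te=-\hat\beta r(1-r^2)$. Consequently,
$$Be=\hat\beta rs+\mathcal O(\rho\Delta),\qquad Ve=e+\mathcal O(\rho),\qquad V^T=\mathbf I-P+\mathcal O(\rho).$$
Together with $\|E^{(i-1)}\|\le C\Delta$, this gives
$$E^{(i)}e=(\mathbf I-P_i)E^{(i-1)}e+\hat\beta r_is_i+\mathcal O(\rho\Delta).$$
Since $\delta_m=0$, we have $\kappa_m=1-\hat\beta r_m^2$, and so $E^{(0)}=\mathcal O(\rho\Delta)$. Unrolling the recursion proves (b). ∎

### 7.2. Proof of Lemma 2

On $\mathcal G_k$, the bounds (3.7) hold at every $i\le k$. For these $i$,
$$x_{i+1}=x_i-\eta_i(\Psi_i+w_i)-\eta_i\kappa_i\sigma_i\omega_i,\tag{7.1}$$
where $\kappa_i\in[\frac12,\frac32]$ and $w_i\triangleq(b_i-\ell)e+E_i\bar g_i$. Here $w_i\in S_i$ and $\|w_i\|\le CpX_i$.

(a) Put $\alpha_i=\eta_i(1+\mu_i)\le Cp^4$. Choose $B=Cp^2\nu$ so that $B\ge\sigma$ and $B^2\ge2\alpha_i\nu^2$ for all $i$. We show by induction that $|G_i|\le B$ and $(1+\mu_i)\|z_i\|\le B$.

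These two bounds imply $\|w_i\|\le B/2$. By (7.1) and $\mu_{i+1}\le\mu_i$, the number $|G_{i+1}|$ is at most a convex combination of $|G_i|$ and $\|w_i\|$. Since $\omega_i\perp S_i$,
$$(1+\mu_{i+1})^2\|z_{i+1}\|^2\le(1-\alpha_i/2)^2B^2+\alpha_i^2\nu^2\le B^2 .$$
This closes the induction, so $X_k\le3B$. Finally,
$$X_k/3\le\max\{\sigma,\|\Psi_k\|-b\}\le\|g_k\|\le\nu,$$
and (3.7) gives the bounds on $\|d_k\|$.

(b) If $\xi_i$ is quiet, then $\|x_{i+1}-x_i\|\le4\eta_iX_i$. Replacing $\mu_i$ by $\mu_{i+1}$ multiplies each eigenvalue of $A+\mu_i\mathbf I$ by a number in $[1/M,1]$. Thus
$$X_i/(2M)\le X_{i+1}\le2X_i .$$
If $\xi_i$ is loud, then (7.1) and part (a) give
$$\eta_i\nu/4\le X_{i+1}\le X_i+C\eta_i\nu .$$
In both cases, $Y_i\triangleq R_iX_i+\eta_i\nu$ satisfies $Y_{i+1}\le CY_i$.

We claim that $Y_i\le C\vartheta_iR_i\|d_i\|$. If $\xi_i$ is loud, this follows from part (a), (3.4), and $\|d_i\|\ge\nu/4$. If $\xi_i$ is quiet, go back to the last loud sample, which exists because $\xi_0$ is loud. The two lower bounds above give $R_iX_i\ge\eta_i\nu/C$. Hence $Y_i\le CR_iX_i\le CR_i\|d_i\|$.

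For $i\in J_k$ we have $k-i\le mT$. Therefore
$$|r_i|R_kX_k\le C|r_i|Y_i\le C\vartheta_iR_i|e^Td_i|\le C\vartheta_iR_iU_i .$$
∎

### 7.3. Proof of Lemma 3

(a) Let $\Lambda\triangleq\max_{k<K}\|R_kU_k\|_{(k)}$, which is finite because the noise takes finitely many values. The variable $\vartheta_i$ is independent of $\mathcal F_i$, and $\mathsf E[\vartheta_i^q]\le\mathsf E[\vartheta_i]\le2p$. Lemma 2(b) gives
$$\|R_kW_k\|_{(k)}\le Cp^{1/q}\Lambda .\tag{7.2}$$
On $\mathcal G_k$, relations (3.5) and (3.7) give
$$|G_k|\le\sum_{i<k}(\ell+\mu_k)\zeta_{ki}\big(|\ell-b_i|+CW_i\big),\tag{7.3}$$
where the weights sum to at most one.

For $i<k$ we have $R_k\le R_i(2M)^{\min\{N_k,k-i\}}$. The last factor depends only on the types of $\xi_i,\dots,\xi_{k-1}$, so it is independent of $\mathcal F_i$. Its $q$th moment, like that of $R_k$, is at most $\sum_{l\ge0}(p(2M)^q)^l\le2$.

Minkowski's inequality, (7.2), and (7.3) now give $\|R_kG_k\|_{(k)}\le Cb+Cp^{1/q}\Lambda$. Hence $\Lambda\le Cb+Cp^{1/q}\Lambda$, and $\Lambda\le Cb$ for small $p$.

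By (3.7) and Lemma 2(a), $|r_k|\le CU_k/\sigma$ on $\mathcal G_k$. This gives the second bound.

(b) Taking expectations in Lemma 2(b) gives $\mathsf E[W_k;\mathcal G_k]\le Cpb$. Insert this and $\mathsf E|\ell-b_i|\le3pb$ into (7.3).

(c) If $\beta\le p$, then $\mathcal G_K$ always holds, since $|r_i|\le1$. Otherwise, Markov's inequality and $q\ge3$ give
$$\mathbb P(\mathcal G_K^c)\le\sum_{k<K}\mathbb P\big(\mathcal G_k\cap\{|r_k|>p\}\big)\le K(C\theta/p)^q\le Cp^6\le C\beta^2p^4 .$$
∎

### 7.4. Proof of Lemma 4

By Lemma 3(b) and Markov's inequality, the second condition in $\mathcal A_i$ fails on $\mathcal G_i$ with probability at most $C\sqrt p$.

For the first condition, work on $\mathcal G_i$. For $l<i$ we have $\|\Psi_l+w_l\|\le C(\|z_l\|+|G_l|+\sigma)$. Thus (7.1) and orthogonality give
$$\|z_{l+1}\|^2\ge(1-C\eta_l)\|z_l\|^2-C\eta_l(G_l^2+\sigma^2)+\tfrac1{16}\eta_l^2\nu^2\,\mathbf 1\{\xi_l\text{ loud}\}.$$
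Since $i$ is mature, there is an interval $I$ of indices ending at $i-1$ with $1\le\sum_{l\in I}\eta_l\le2$. Unrolling over $I$ yields
$$\|z_i\|^2\ge\frac{\nu^2}C\underbrace{\sum_{l\in I}\eta_l^2\,\mathbf 1\{\xi_l\text{ loud}\}}_{\text{Term 1}}-C\underbrace{\sum_{l\in I}\eta_l(G_l^2+\sigma^2)}_{\text{Term 2}} .$$

Apply Markov's inequality to the quiet samples and use (3.4). With probability at least $1-2p$,
$$\text{Term 1}\ge\tfrac12\sum_{l\in I}\eta_l^2\ge\eta_i/C .$$
By Lemma 3(a), Term 2 has expectation at most $C\sigma^2$ on $\mathcal G_i$. Except with probability $Cp$, it is therefore at most $\sigma^2/p\le p^3\eta_i\nu^2$.

When both estimates hold, $\|z_i\|\ge\sqrt{\eta_i}\,\nu/C$. Maturity and (3.4) then give
$$\sigma+\eta_i\nu\le Cp^2\sqrt{\eta_i}\,\nu\le p\|z_i\| .$$
∎

## References

[1] A. Asl and M. L. Overton, *Analysis of limited-memory BFGS on a class of nonsmooth convex functions*, IMA J. Numer. Anal. 41 (2021).

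[2] F. Bach and E. Moulines, *Non-asymptotic analysis of stochastic approximation algorithms for machine learning*, NIPS, 2011.

[3] R. H. Byrd, S. L. Hansen, J. Nocedal, and Y. Singer, *A stochastic quasi-Newton method for large-scale optimization*, SIAM J. Optim. 26 (2016).

[4] L. Ding, Q. Jin, J. Yang, and B. Zhou, *On the complexity of BFGS method for smooth convex optimization without strong convexity*, arXiv:2608.16009, 2026.

[5] A. Jalilzadeh, A. Nedić, U. V. Shanbhag, and F. Yousefian, *A variable sample-size stochastic quasi-Newton method for smooth and nonsmooth stochastic convex optimization*, Math. Oper. Res. 47 (2022).

[6] S. Kassing, S. Weissmann, and L. Döring, *Controlling the flow: Stability and convergence for stochastic gradient descent with decaying regularization*, arXiv:2505.11434, 2025.

[7] G. S. Katzenberger, *Solutions of a stochastic differential equation forced onto a manifold by a large drift*, Ann. Probab. 19 (1991).

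[8] G. Lan, *An optimal method for stochastic composite optimization*, Math. Program. 133 (2012).

[9] D. C. Liu and J. Nocedal, *On the limited memory BFGS method for large scale optimization*, Math. Program. 45 (1989).

[10] Z. Liu and Z. Zhou, *Revisiting the last-iterate convergence of stochastic gradient methods*, ICLR, 2024.

[11] A. Mokhtari and A. Ribeiro, *Global convergence of online limited memory BFGS*, J. Mach. Learn. Res. 16 (2015).

[12] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] S. J. Reddi, S. Kale, and S. Kumar, *On the convergence of Adam and beyond*, ICLR, 2018.

[14] H. Robbins and S. Monro, *A stochastic approximation method*, Ann. Math. Statist. 22 (1951).

[15] N. N. Schraudolph, J. Yu, and S. Günter, *A stochastic quasi-Newton method for online convex optimization*, AISTATS, 2007.

[16] S. Vary, T. Farghly, I. Kuzborskij, and P. Rebeschini, *On-average stability of multipass preconditioned SGD and effective dimension*, arXiv:2603.11989, 2026.

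[17] F. Yousefian, A. Nedić, and U. V. Shanbhag, *On stochastic and deterministic quasi-Newton methods for non-strongly convex optimization: Asymptotic convergence and rate analysis*, SIAM J. Optim. 30 (2020); arXiv:1710.05509.
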